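# Beyond the Collapsed Limit: The Representation Learned by Wide Bottleneck Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of an autoencoder (AE) is invariant under reparametrizations of the latent space, so training selects the representation. Existing mean-field theory follows training over a bounded time, and from the usual centered initialization its limit never moves. We determine the limit that replaces it, for gradient descent on encoders and decoders of any depth with any bottleneck dimension. At width $N$ the network stays collapsed for $\log N/(2\log\Lambda)+O(1)$ steps, with $\Lambda$ explicit. It then follows a nonlinear trajectory that depends on the initial weights only through one finite-dimensional, asymptotically Gaussian matrix. The description holds for any bounded number of further steps. If the top eigenvalue of an explicit $d\times d$ matrix is simple, the code in this window is one-dimensional and is the same for all seeds, up to an orthogonal map and a time shift. If that eigenvalue is multiple, the code depends on the seed. On whitened mixtures of small amplitude, a tanh AE recovers the independent source of least kurtosis.

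## 1 Introduction

An autoencoder is trained to reconstruct its input, but it is used for its latent code. The loss says little about that code, because an invertible distortion applied after the encoder can be undone by the decoder. Even so, independently trained AEs often have latent spaces that agree up to an angle-preserving map [Mos+23]. Das, Bilas, Esser and Mukherjee [Das+26] identify the structure of the learned representation as a central open problem. We study it in the following form:

> *Which code does a wide, randomly initialized AE learn, and does it depend on the seed?*

**Theoretical analysis of AEs.** Three lines of work are closest.

*i) Linear and single-layer models.* Linear AEs perform principal component analysis (PCA) [BH89]. With one nonlinearity at the bottleneck, training has been analyzed for specific data models [RG22], including models whose structure is invisible to PCA [Men+26].

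*ii) Wide networks with a bottleneck.* Littwin et al. [Lit+21] derive coupled equations for the code and the decoder Jacobian in the kernel scaling, with a shallow decoder. There the code is a random function from the start. In the feature-learning scaling, [Das+26] show that shallow AEs with a scalar bottleneck track two coupled mean-field equations over bounded times. They leave depth open and sketch the extension to larger bottlenecks. Feature-learning limits of deep networks are developed in [YH21, BP22, CCM26, MU26].

A bounded horizon is too short to answer the question. In the model of [Das+26], take $\sigma(0)=0$ and independent centered weights. The limiting code is zero, so the potential driving the decoder vanishes. The limiting decoder Jacobian $\sigma'(0)\mathbb E[u_1u_2]$ is zero, so the potential driving the encoder vanishes too. The mean-field solution is therefore constant in time.

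*iii) Escape from a saddle.* Under vanishing initialization, linear networks leave the origin along a path selected by a top eigenvector [LLL21, Jac+21]. Related results concern linearized self-supervised learning [Sim+23] and the first escape of nonlinear networks with small weights [BSJ25, RD26]. Random initial conditions that emerge after a logarithmic time shift are known for population processes [BCK16]. We borrow this general picture. Here, however, the hidden layers have their standard size, the number of parameters diverges, and the perturbation is the finite-width fluctuation itself.

**Our contribution.** For arbitrary depths, bottleneck dimension and step size, and any compactly supported data distribution, we (i) locate the step at which learning starts, (ii) construct the infinite-width limit around that step, and (iii) give an exact criterion for the code to be independent of the seed.

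**Technical novelty.** Unstable-manifold arguments need a gradient that is smooth uniformly in the dimension. For deep networks it is not even uniformly Lipschitz, because backpropagation multiplies vectors coordinatewise. The limit theorem of [Yan20] also covers only a fixed number of steps, whereas we need order $\log N$.

We compare the true run with a reference run of $m$ steps, started at distance of order $\Lambda^{-m}$ from initialization. We prove that the backpropagated signals of the reference are sub-Gaussian uniformly in $m$ (Lemma 3). A stability estimate that needs moments of the reference alone (Lemma 4) then bounds the nonlinear amplification of relative errors by $\exp(C\sqrt m)$. The initial relative error is exponentially small in $m$. Bounding response coefficients by a Gronwall argument is in the spirit of [CCM21], and the use of a growing Hölder exponent goes back to Yudovich [Yud63].

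**Remark 1 (Scope).** We treat full-batch gradient descent with a constant step, while [Das+26] treat SGD with vanishing steps. As in their model, the activation is smooth and there are no biases. We describe the first drop of the risk and any bounded number of subsequent steps. Further latent directions may appear on longer time scales.

Section 2 summarizes the results, Section 3 defines the model, and Section 4 states the theorems. Full proofs are in the appendix.

## 2 Main Results

Let $K$ be the neural tangent kernel of the encoder. For independent data points $x,x'$, let $\lambda$ be the top eigenvalue of
$$A=\mathbb E\big[K(x,x')\,x\,x'^\top\big]\in\mathbb R^{d\times d}.$$

**Result 1a: Onset of learning.** The risk first drops at step $\log N/(2\log\Lambda)+O_{\mathbb P}(1)$. Here $\Lambda=1+\eta\sqrt{c_U\lambda}$, where $\eta$ is the step size and $c_U$ depends only on the decoder architecture.

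**Result 1b: The infinite-width limit.** Until any bounded time after onset, the encoder and decoder at step $k$ are close to $F^*(\Lambda^kZ_N/\sqrt N)$. The map $F^*$ is deterministic and $Z_N$ is an asymptotically Gaussian $d\times b$ matrix (Theorem 1).

**Result 2: Structure of the code.** If $\lambda$ is simple, then
$$\alpha(x;\theta_k)\approx a^*\big(x;\Lambda^k|Z_N|/\sqrt N\big)\,\omega_N,$$
where $a^*$ is a deterministic scalar function and $\omega_N$ is a uniformly random unit vector. If $\lambda$ is multiple, different seeds give inequivalent codes (Theorem 2).

**Result 3: Beyond PCA.** On whitened data, where PCA has no preferred direction, the AE can recover an independent component (Corollary 3).

## 3 Deep Bottleneck AE in the Mean-Field Scaling

Equip $\mathbb R^N$ with $\langle u,v\rangle=\frac1N\sum_iu_iv_i$, and $\mathbb R^d,\mathbb R^b$ with their Euclidean products. A network with $L\ge1$ hidden layers computes
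$$a^0=x,\qquad h^l=W^la^{l-1},\qquad a^l=\sigma(h^l),$$
and outputs $h^{L+1}$. The initial entries are independent centered Gaussians. Their variance is $1$ in $W^1$, $1/N$ in $W^2,\dots,W^L$, and $1/N^2$ in $W^{L+1}$.

The encoder $\alpha:\mathbb R^d\to\mathbb R^b$ and decoder $g:\mathbb R^b\to\mathbb R^d$ are such networks, with $L_W$ and $L_U$ hidden layers and parameters $\theta=(\theta_W,\theta_U)$. Training is
$$\theta_{k+1}=\Phi(\theta_k):=\theta_k-\eta\nabla\mathcal R(\theta_k),\qquad \mathcal R=\tfrac12\mathbb E_{x\sim P}|x-g(\alpha(x))|^2,$$
for a fixed $\eta>0$. The gradient refers to the Hilbert–Schmidt norm induced by the products above. In coordinates, the learning rates are $\eta N$, $\eta$ and $\eta/N$ for input, hidden and output matrices. This is the maximal update parametrization [YH21]. For $L_W=L_U=b=1$ it is the architecture and scaling of [Das+26].

Write $F(\theta)=(\alpha(\cdot;\theta),g(\cdot;\theta))$, and metrize locally uniform convergence by
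$$\operatorname{dist}(F,\tilde F)=\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{|x|,|z|\le j}\big(|\alpha(x)-\tilde\alpha(x)|+|g(z)-\tilde g(z)|\big)\Big\}.$$
This metric is complete and the risk is continuous in it. The collapsed network has risk $\mathcal R_\#=\frac12\mathbb E|x|^2$.

## 4 The Mean-Field Representation

**Assumption 1.** $P$ has compact support and is not the point mass at $0$. Finite training sets are allowed.

**Assumption 2.** $\sigma\in C^3$ has bounded derivatives of orders one to three, and $\sigma(0)=0\ne\sigma'(0)$. Examples are tanh, GELU and SiLU.

Set $\Sigma^0(x,x')=\langle x,x'\rangle$. For a centered Gaussian process $\xi^l$ with covariance $\Sigma^{l-1}$, set
$$\Sigma^l(x,x')=\mathbb E[\sigma(\xi^l(x))\sigma(\xi^l(x'))],$$
and define $\dot\Sigma^l$ likewise with $\sigma'$. The tangent kernel [JGH18] is $K=\sum_{l=0}^{L_W}\Sigma^l\prod_{j=l+1}^{L_W}\dot\Sigma^j$.

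The top eigenvalue $\lambda$ of $A$ is positive (Lemma 2). Let $\Pi$ be the orthogonal projection onto its eigenspace, and put
$$c_U=(L_U+1)\sigma'(0)^{2L_U},\quad \kappa=\sqrt{c_U\lambda},\quad \Lambda=1+\eta\kappa,\quad k_N=\Big\lfloor\frac{\log N}{2\log\Lambda}\Big\rfloor .$$
Define the $d\times b$ matrices $B(\theta)=D_zg(0;\theta)$ and $X(\theta)=\mathbb E[x\,\alpha(x;\theta)^\top]$, with initial values $B_0,X_0$. Finally let
$$Z_N=\frac{\sqrt N}2\,\Pi\big(c_U^{-1/2}B_0+\lambda^{-1/2}X_0\big)\ \in\ \mathcal Z:=\{Z\in\mathbb R^{d\times b}:AZ=\lambda Z\}.$$

**Theorem 1 (Limit after the collapsed phase).** Under Assumptions 1 and 2, $Z_N$ converges in law to a nondegenerate centered Gaussian $Z_\infty$ on $\mathcal Z$ with i.i.d. columns. There is a deterministic continuous map $Z\mapsto F^*(Z)=(\alpha^*(\cdot;Z),g^*(\cdot;Z))$ on $\mathcal Z$, with $F^*(0)=0$, such that for every fixed $n$,
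$$\max_{0\le k\le k_N+n}\operatorname{dist}\Big(F(\theta_k),\,F^*\big(\Lambda^kZ_N/\sqrt N\big)\Big)\longrightarrow0\quad\text{in probability.}$$

The window includes the nonlinear phase, in which the parameters move by order one. The proof gives $F^*$ as a limit of the explicit Gaussian recursions (2)–(3).

*Proof sketch.* Near initialization, $\mathcal R\approx\mathcal R_\#-\langle B,X\rangle$. The matrices $B$ and $X$ start at size $N^{-1/2}$ and amplify each other. When $m$ steps remain, the displacement has size $\Lambda^{-m}$ and lies in the most unstable subspace, up to an error $O(\Lambda^{-5m/4})$. We show that all starting points within this error lead to nearly the same network $m$ steps later. See Appendix D.

**Theorem 2 (Structure of the representation).** Let $\mathcal R^*(Z)$ be the risk of $F^*(Z)$.

**(a) Onset.** As $Z\to0$, locally uniformly in $x$,
$$\alpha^*(x;Z)=\lambda^{-1/2}\,\mathbb E_{x'}[K(x,x')Z^\top x']+O(|Z|^{5/4}),\qquad \mathcal R^*(Z)=\mathcal R_\#-\kappa|Z|^2+O(|Z|^{9/4}).$$
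For every sufficiently small fixed $\varepsilon>0$, the first $k$ with $\mathcal R(\theta_k)\le\mathcal R_\#-\varepsilon$ is $k_N+O_{\mathbb P}(1)$.

**(b) Symmetry.** If $Q\in O(b)$, and $Q'\in O(d)$ preserves $P$, then
$$\alpha^*(Q'x;Q'ZQ^\top)=Q\alpha^*(x;Z),\qquad g^*(Qz;Q'ZQ^\top)=Q'g^*(z;Z).$$
In particular, $\alpha^*(\cdot;Z)$ takes values in the row space of $Z$.

**(c) Simple top eigenvalue.** Suppose $\lambda$ is simple, with unit eigenvector $u$. There is a deterministic scalar function $a^*$, independent of $b$, such that
$$\alpha^*(x;s\,u\omega^\top)=a^*(x;s)\,\omega\qquad\text{for all } s\ge0,\ |\omega|=1.$$
The direction $\omega_N=Z_N^\top u/|Z_N|$ is uniform on the sphere.

**(d) Multiple top eigenvalue.** Suppose $\lambda$ is multiple, and let $Z,Z'$ be independent copies of $Z_\infty$. Almost surely, for all sufficiently small $s,s'>0$, no orthogonal map and rescaling carries $\alpha^*(\cdot;sZ)$ to $\alpha^*(\cdot;s'Z')$.

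In case (c), all runs follow the same curve $s\mapsto a^*(\cdot;s)$. The seed sets only the latent axis and a real time shift $\log_\Lambda|Z_N|$.

*Proof sketch.* Part (a) comes from the linear phase and implies (d). Because $F^*$ is deterministic, it inherits the symmetries of the initial law exactly. This gives (b) and (c) for seeds of any size. See Appendix E.

**Corollary 3 (Recovery of an independent component).** Let $\sigma=\tanh$ and $x=\tau\sum_{j=1}^d\nu_ju_j$, where the $u_j$ are orthonormal and the $\nu_j$ are independent, bounded and symmetric, with unit variance. Suppose $\mathbb E\nu_1^4<\mathbb E\nu_j^4$ for all $j>1$. For all sufficiently small $\tau>0$:

- $\lambda$ is simple, with eigenvector $u_1$;
- $g^*(\cdot;Z)$ takes values in $\mathbb Ru_1$ for every $Z\in\mathcal Z$;
- on the data, $\lim_{s\to0}a^*(x;s)/s$ is proportional to $\nu_1+O(\tau^2)$.

For example, if $\nu_1=\pm1$ labels two clusters, the sign of the emerging code separates them, although the covariance is $\tau^2I$. The selection rule is the fourth-order criterion of Cardoso [Car89].

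## 5 Discussion and Future Work

From centered initialization, learning in a wide bottleneck AE is started by finite-width fluctuations, and the waiting time grows with the width. When $\lambda$ is simple, the resulting code is nevertheless reproducible. The scalar bottleneck studied in [Das+26] then describes the first stage of learning for every $b$.

The main open problem is the later stages. Their analysis requires the behavior of $F^*(Z)$ as $|Z|\to\infty$, about which we make no claim. Rates in $N$, small mini-batches, biases and ReLU activations also remain open.

## References

- [BH89] P. Baldi, K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- [BSJ25] I. Bantzis, J. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks. arXiv:2505.21722.
- [BCK16] A. Barbour, P. Chigansky, F. Klebaner. On the emergence of random initial conditions in fluid limits. *J. Appl. Probab.*, 2016.
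- [BP22] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS 2022.
- [Car89] J.-F. Cardoso. Source separation using higher order moments. ICASSP 1989.
- [CCM21] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- [CCM26] L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian mean ODEs. arXiv:2610.41514.
- [Das+26] S. Das, R. Bilas, P. Esser, S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS 2018.
- [Jac+21] A. Jacot et al. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- [LLL21] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization. ICLR 2021.
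- [Lit+21] E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.
- [Men+26] V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
- [Mos+23] L. Moschella et al. Relative representations enable zero-shot latent space communication. ICLR 2023.
- [MU26] Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.
- [RD26] D. Rawal, M. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
- [RG22] M. Refinetti, S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. arXiv:2201.02115.
- [Sim+23] J. Simon et al. On the stepwise nature of self-supervised learning. ICML 2023.
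- [Yan20] G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685.
- [YH21] G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.
- [Yud63] V. Yudovich. Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*, 1963.

## Appendix A: Notation

On $\mathbb R^N$, let $\|v\|_p=(\frac1N\sum|v_i|^p)^{1/p}$ and $\|v\|=\|v\|_2$. The symbol $\odot$ is the coordinatewise product, $|\cdot|$ is the Euclidean or Frobenius norm in fixed dimension, and $\|Y\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\|Y\|_{L^p}$.

Fix a ball $\mathcal X\supset\operatorname{supp}P$ and put $\delta_N=N^{-0.45}$. Constants $C$ may depend on the model, on $\mathcal X$ and on a bound called $R$. They never depend on $N$, $m$ or $p$.

A *pass* at $(x,y;\theta)$, with input $x$ and error $y$, consists of the forward vectors together with
$$\gamma^{L+1}=y,\qquad\beta^l=(W^{l+1})^*\gamma^{l+1}\ \ (0\le l\le L),\qquad\gamma^l=\sigma'(h^l)\odot\beta^l\ \ (1\le l\le L).$$
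Its gradient is $G(x,y;\theta)=\nabla_\theta\langle y,h^{L+1}\rangle=(\gamma^l\otimes a^{l-1})_{l\le L+1}$.

For a sample $x$, let $z=\alpha(x)$, $r=x-g(z)$ and $y=Dg(z)^\top r$. Then $-\nabla\mathcal R=\mathbb E\,\Gamma(x;\theta)$, where
$$\Gamma(x;\theta)=\big(G_W(x,y;\theta),\,G_U(z,r;\theta)\big).$$

At $\theta_0$, let $J(x)=D_{\theta_W}\alpha(x)$, $T=D_{\theta_W}X$ and $S=D_{\theta_U}B$. For the decoder at $\theta_0$, let $\mathsf D^l=D_zh^l(0)$. Define
$$H(x)\Delta=\Big(J(x)^*(S\Delta_U)^\top x,\ S^*\big(x\,(J(x)\Delta_W)^\top\big)\Big).$$
Its average is $H\Delta=(T^*S\Delta_U,S^*T\Delta_W)$. Finally put
$$\mathcal J(Y,Y')=(T^*Y,S^*Y'),\qquad\iota=\mathcal J(B_0,X_0),\qquad\mathcal VZ=\mathcal J(\lambda^{-1/2}Z,\,c_U^{-1/2}Z).$$

## Appendix B: Preliminaries

**Lemma 1 (Perturbing a pass).** Suppose all operator norms, inputs and errors are at most $R$. Then
$$\|h^l\|+\|a^l\|+\|D_\theta h^l\|\le C|x|,\qquad \|D_xh^l\|\le C,\qquad \|\beta^l\|+\|\gamma^l\|\le C|y|.$$
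Let $p\ge4$ and $|x-\bar x|+\|\theta-\bar\theta\|\le e\le R$. If $|\bar y|\le M$ and $\|\bar\beta^l\|_p\le M$ for $1\le l\le L$, then
$$\|\beta^l-\bar\beta^l\|+\|\gamma^l-\bar\gamma^l\|+\|G-\bar G\|\le C\big(|y-\bar y|+Me^{1-2/p}\big).$$

*Proof.* The first bounds follow layer by layer from $\sigma(0)=0$ and the bound on $\sigma'$. The vector $\phi^l=\sigma'(h^l)-\sigma'(\bar h^l)$ has bounded entries and $\|\phi^l\|\le Ce$. Hölder's inequality gives, for any $v$,
$$\|v\odot\phi^l\|\le\|v\|_p\|\phi^l\|_{2p/(p-2)}\le C\|v\|_p\,e^{1-2/p}.\tag{1}$$
Now use $\gamma^l-\bar\gamma^l=\sigma'(h^l)\odot(\beta^l-\bar\beta^l)+\phi^l\odot\bar\beta^l$ and induct downward. ∎

In particular, $\operatorname{dist}(F(\theta),F(\bar\theta))\le C\|\theta-\bar\theta\|$ when operator norms are bounded.

**Lemma 2 (Initialization).** There are $c>0$ and events $\Omega_N$ of probability tending to one on which the following hold at $\theta_0$, for all $x,x'\in\mathcal X$, $|z|\le1$, unit vectors $y,v,v'$ and hidden layers $l$.

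1. All operator norms are at most $C$, and $|\alpha(x)|,|B_0|\le\delta_N$.
2. Encoder passes at $(x,y)$ and decoder passes at $(z,y)$ have $\|\beta^l\|_8\le C$. Also $\|\mathsf D^lv\|_8\le C$.
3. The decoder pass at $(0,y)$ has $|\langle\beta^l,\mathsf D^lv\odot\mathsf D^lv'\rangle|\le\delta_N$.
4. $\|J(x)J(x')^*-K(x,x')I\|+\|SS^*-c_UI\|\le N^{-c}$.

For fixed $p$, $\sup_{|v|=1}\|\mathsf D^lv\|_p\le C\sqrt p$ with probability tending to one. Moreover $F(\theta_0)\to0$, $\lambda>0$, and $Z_N$ converges as stated in Theorem 1.

*Proof.* The operator norm bounds are standard. Given them, all quantities are Lipschitz in $x,x',z,y,v,v'$ with constants polynomial in $N$. By a net argument it suffices to prove slightly stronger bounds at fixed arguments, with failure probability below every power of $N$. The estimates below hold in that sense.

*Forward pass.* Fix two inputs. Given the lower layers, the coordinates of $(h^l(x),h^l(x'))$ are i.i.d. Gaussian pairs. Expectations of $\sigma\otimes\sigma$ and $\sigma'\otimes\sigma'$ are locally $\frac12$-Hölder in the covariance, because the matrix square root is. Concentration and induction show that the empirical versions of $\Sigma^l,\dot\Sigma^l$ are accurate to $N^{-c}$. Outputs are conditionally Gaussian with variance $O(1/N)$. The same reasoning applies to $\mathsf D^lv$ and $B_0$, which form the forward pass for the activation $t\mapsto\sigma'(0)t$. This proves item 1, the bounds on $\mathsf D^l$, and $F(\theta_0)\to0$.

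*Backward pass.* For $2\le l\le L$, let $\Pi^l$ project onto the span of $a^{l-1}(x),a^{l-1}(x')$. With independent copies $\hat W^l$, set
$$\tilde W^l=W^l(I-\Pi^l)+\hat W^l\Pi^l,\qquad \tilde W^{L+1}=W^{L+1}.$$
These matrices have the original joint law and are independent of the hidden forward vectors. Let $\tilde\beta,\tilde\gamma$ be the backward vectors computed with them. Given the hidden forward vectors and all $\tilde W^j$ with $j\ne l+1$, the coordinates of $\tilde\beta^l$ are i.i.d. centered Gaussians. We have
$$\beta^{l-1}-\tilde\beta^{l-1}=(W^l)^*(\gamma^l-\tilde\gamma^l)+\Pi^l(W^l-\tilde W^l)^*\tilde\gamma^l.$$
The component of the last term along a unit vector $u$ in the range of $\Pi^l$ is $\langle(W^l-\tilde W^l)u,\sigma'(h^l)\odot\tilde\beta^l\rangle$. It is conditionally centered Gaussian with variance $O(1/N)$. Hence $\|\beta^l-\tilde\beta^l\|\le\delta_N$, and $\|\beta^l-\tilde\beta^l\|_8\le N^{3/8}\delta_N\le1$. This gives item 2.

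Conditional concentration shows that the inner product of the two vectors $\tilde\gamma^l$ equals that of the two $\tilde\gamma^{l+1}$ times $\dot\Sigma^l$, up to $O(N^{-c})$. Summing over the blocks of $G$ gives item 4 for $J$. The linear activation gives it for $S$. At $z=0$, $\beta^l$ depends only on higher layers and is independent of $\mathsf D^l$. So the product in item 3 is conditionally centered Gaussian with variance $O(1/N)$.

*The seed.* Given all but the two output matrices, $\sqrt NX_0$ and $\sqrt NB_0$ are independent centered Gaussians whose covariances converge. In the limit the first has i.i.d. columns, and the second has i.i.d. entries of variance $\sigma'(0)^{2L_U}>0$.

*Positivity.* Keep only the term $l=0$ of $K$; the others are positive semidefinite kernels. With independent processes $\xi^l$,
$$\operatorname{tr}A\ge\mathbb E_\xi\Big|\mathbb E_x\Big[xx^\top\prod_l\sigma'(\xi^l(x))\Big]\Big|^2.$$
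All $\xi^l$ are arbitrarily small in $L^2(P)$ with positive probability. The inner matrix is then close to $\sigma'(0)^{L_W}\mathbb E[xx^\top]\ne0$. ∎

**The limit for finitely many steps.** We use Yang's Master Theorem in its pseudo-Lipschitz version with scalar averages ([Yan20], Theorem 2.10 and Appendix E; see also [YH21]). It applies to any fixed finite computation built from Gaussian initial vectors, products with i.i.d. $\mathcal N(0,1/N)$ matrices and their transposes, pseudo-Lipschitz coordinatewise maps, and coordinate averages. We need the following case.

Each network performs finitely many passes $i$, with steps $k(i)$ and weights $w_i>0$. Write $j\prec i$ if $k(j)<k(i)$. Pass $i$ is evaluated at $\theta_0+\sum_{j\prec i}w_jG_j$. Its input and error may be affine functions of outputs and vectors $\beta^0$ already computed by either network.

The theorem states that, as $N\to\infty$, inputs and errors converge to deterministic $x_i,y_i$. Coordinate averages of pseudo-Lipschitz functions converge to expectations over scalar variables with $a^l_i=\sigma(h^l_i)$, $\gamma^l_i=\sigma'(h^l_i)\beta^l_i$ and
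$$\begin{aligned}
h_i^l&=\xi_i^l+\sum_{j\prec i}\mathsf F^l_{ij}\gamma_j^l,&\mathsf F^l_{ij}&=w_j\mathbb E[a_i^{l-1}a_j^{l-1}]+\mathbb E\frac{\partial a_i^{l-1}}{\partial\chi_j^{l-1}},\\
\beta_i^l&=\chi_i^l+\mathsf G^l_{ii}a_i^l+\sum_{j\prec i}\mathsf G^l_{ij}a_j^l,\quad&\mathsf G^l_{ij}&=\mathbf 1_{j\prec i}\,w_j\mathbb E[\gamma_i^{l+1}\gamma_j^{l+1}]+\mathbb E\frac{\partial\gamma_i^{l+1}}{\partial\xi_j^{l+1}}.
\end{aligned}\tag{2}$$
The families $\xi^l,\chi^l$ are independent centered Gaussians with covariances $\mathbb E[a_i^{l-1}a_j^{l-1}]$ and $\mathbb E[\gamma_i^{l+1}\gamma_j^{l+1}]$. Derivatives are taken in the formulas (2), with the coefficients held fixed. For $a^0$ and $\gamma^{L+1}$, the expectations mean $\langle x_i,x_j\rangle$ and $\langle y_i,y_j\rangle$, and the derivative terms are absent. Writing $\xi_i^1=\langle\xi,x_i\rangle$ and $\chi_i^L=\langle\chi,y_i\rangle$ with standard Gaussian vectors $\xi,\chi$,
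$$h_i^{L+1}=\mathbb E[\chi a_i^L]+\sum_{j\prec i}w_j\mathbb E[a_i^La_j^L]y_j,\qquad\beta_i^0=\mathbb E[\xi\gamma_i^1]+\sum_{j\prec i}w_j\mathbb E[\gamma_i^1\gamma_j^1]x_j.\tag{3}$$

## Appendix C: Technical Lemmas

**Lemma 3 (Tails uniform in the number of steps).** In (2), suppose $|x_i|\le R\varrho_i$ with $0<\varrho_i\le1$, and $|y_i|\le R$. Put $\epsilon_i=w_i\varrho_i$. Suppose all steps are at most $m$ and $\sum_{k(i)=k}\epsilon_i\le R\Lambda^{(k-m)/2}$. Then $\|\beta_i^l\|_{\psi_2}\le C$, uniformly in $m$ and in the number of passes.

*Proof.* Fix $k$. Let $\mathsf f_l,\mathsf h_l,\mathsf g_l,\mathsf b_l\ge1$ be the least numbers such that, whenever $k(i)\le k$ and $j\prec i$,
$$|\mathsf F^l_{ij}|\le\mathsf f_l\varrho_i\epsilon_j,\quad\|h_i^l\|_{\psi_2}\le\mathsf h_l\varrho_i,\quad|\mathsf G^l_{ij}|\le\mathsf g_lw_j,\quad|\mathsf G^l_{ii}|\le\mathsf g_l,\quad\|\beta_i^l\|_{\psi_2}\le\mathsf b_l.$$
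Let $M_k$ be their maximum, and $\mathcal E_k=\sum_{k(t)<k}\epsilon_t\le C\Lambda^{(k-m)/2}$.

*Derivatives within a layer.* Drop the layer index. Fix $j$, and let $\partial$ be the derivative in $\xi_j$ or in $\chi_j$. Set
$$V_i=\sum_{t\prec i}\big(\epsilon_t|\partial\gamma_t|+w_t|\partial h_t|\big).$$
Differentiating (2) gives, for $i\ne j$,
$$|\partial h_i|\le\mathsf f\varrho_iV_i,\qquad|\partial\gamma_i|\le C\mathsf f\,(|\beta_i|+\mathsf g)V_i.\tag{4}$$
Through step $k(j)$, only pass $j$ has a nonzero derivative. Call its contribution $V^0$.

- For the derivative in $\chi_j$, we have $\partial h_j=0$ and $V^0\le C\epsilon_j$.
- For the derivative in $\xi_j$, we have $|\partial\gamma_j|\le C(|\beta_j|+\mathsf g)$ and $V^0\le Cw_j(|\beta_j|+\mathsf g)$.

By (4), a later pass $t$ with $k(t)<k$ contributes at most $C\epsilon_tM_{k-1}(|\beta_t|+M_{k-1})V_t$. Therefore, for $k(i)\le k$,
$$V_i\le V^0\exp(\Xi),\qquad\Xi=CM_{k-1}\sum_{k(t)<k}\epsilon_t(|\beta_t|+M_{k-1}).$$
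Since $\|\Xi\|_{\psi_2}\le C\mathcal E_kM_{k-1}^2$, both $\|\exp(\Xi)\|_{L^2}$ and $\mathcal E_kM_{k-1}$ are at most
$$D:=2\exp(C\mathcal E_k^2M_{k-1}^4).$$

*Propagation across layers.* Insert these bounds into (2) and apply Hölder's inequality. With $\mathsf f_1,\mathsf h_0,\mathsf g_L,\mathsf b_{L+1}\le C$, we get
$$\mathsf h_l\le C\mathsf h_{l-1}+C\mathsf f_lD,\qquad\mathsf f_{l+1}\le C\mathsf h_l^2+C\mathsf f_lD,$$
$$\mathsf b_l\le C\mathsf b_{l+1}+C\mathsf g_l\mathsf h_l,\qquad\mathsf g_{l-1}\le C\mathsf f_l(\mathsf b_l+\mathsf g_l)^2D.$$
Solve the first line upward and then the second downward. Every quantity is bounded by a fixed polynomial in $D$, so
$$M_k\le C_1\exp(C_1\mathcal E_k^2M_{k-1}^4).$$
At the first step $\mathcal E_k=0$. By induction $M_k\le3C_1$ as long as $C_1(3C_1)^4\mathcal E_k^2\le1$. This covers all but a bounded number of final steps, and iterating the inequality over those finishes the proof. ∎

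**Lemma 4 (Stability near collapse).** Work on $\Omega_N$. Let $\delta_N\le\delta\le1$, let $\theta,\bar\theta$ be within $R\delta$ of $\theta_0$, and let $x,\bar x\in\mathcal X$. Bars mark the passes in $\Gamma(\bar x;\bar\theta)$.

**(a)** $|z|+|r-x|\le C\delta$ and $|y|+\|D_{\theta_W}\alpha(x;\theta)-J(x)\|\le C\delta^{1/2}$.

**(b)** Suppose $\|\theta-\bar\theta\|\le e\le1$ and $|x-\bar x|\le\delta e$. Suppose that, for some $p\ge4$ and $M\ge1$, all hidden layers and unit $v$ satisfy
$$\|\bar\beta_U^l\|_p\le M,\qquad\|\mathsf D^lv\|_p\le M,\qquad\|\bar\beta_W^l\|_p\le M\delta^{1/2}.$$
Then
$$\|\Gamma(x;\theta)-\Gamma(\bar x;\bar\theta)-H(x)(\theta-\bar\theta)\|\le CM\delta^{1/2}e^{1-2/p}.$$

**(c)** For $\|\Delta\|\le1$,
$$-\nabla\mathcal R(\theta_0+\Delta)=\iota+H\Delta+O(\|\Delta\|^{5/4}+\delta_N^{5/4}).$$
This holds uniformly over data distributions on $\mathcal X$, each with its own $\iota$ and $H$.

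*Proof.* (a) The first bound follows from Lemmas 1 and 2. Lemma 1, with $p=4$ and the barred pass at $\theta_0$, gives the bound on $D_{\theta_W}\alpha$. Let circles mark the decoder pass at $(0,x;\theta_0)$. The same lemma gives
$$\|\beta^l-\mathring\beta^l\|+\|\gamma^l-\mathring\gamma^l\|\le C\delta^{1/2}.\tag{5}$$
Applying (1) to the forward recursion for $D_zh^l$ gives
$$\|D_zh^l(z';\theta')-\mathsf D^l\|\le C\delta^{1/2}\qquad\text{if }|z'|+\|\theta'-\theta_0\|\le C\delta.\tag{6}$$
Since $\mathsf D^{L_U+1}=B_0$, we obtain $|Dg(z)|+|y|\le C\delta^{1/2}$.

(b) Write $\approx$ for equality up to $CM\delta^{1/2}e^{1-2/p}$. Estimate (5) also holds for the barred pass.

*Forward vectors.* By (a), $z-\bar z\approx J(x)(\theta_W-\bar\theta_W)$. Also $|z-\bar z|+|r-\bar r|\le Ce$. In the decoder $\|D_\theta h^l\|\le C\delta$, so (6) gives
$$h^l-\bar h^l\approx\mathsf D^l(z-\bar z),\qquad a^l-\bar a^l\approx D_za^l(0;\theta_0)(z-\bar z).\tag{7}$$

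*Decoder gradient.* Block $l$ of $G_U-\bar G_U$ is
$$(\gamma^l-\bar\gamma^l)\otimes\bar a^{l-1}+\gamma^l\otimes(a^{l-1}-\bar a^{l-1}).$$
The first term is $\approx0$ by Lemma 1 and $\|\bar a^{l-1}\|\le C\delta$. By (5) and (7), the second is $\approx\mathring\gamma^l\otimes D_za^{l-1}(0;\theta_0)(z-\bar z)$. Thus
$$G_U-\bar G_U\approx S^*\big(x(z-\bar z)^\top\big).\tag{8}$$

*Error sent to the encoder.* Fix a unit $v$. Let $\dot h^l,\dot a^l$ be derivatives in direction $v$ at $(z;\theta)$, and let $\phi^l=\sigma'(h^l)-\sigma'(\bar h^l)$. Telescoping the product that defines $Dg$ gives
$$\langle v,y-\bar y\rangle=\langle r-\bar r,Dg(z)v\rangle+\sum_{l\le L_U+1}\langle\bar\gamma^l,(W^l-\bar W^l)\dot a^{l-1}\rangle+\sum_{l\le L_U}\langle\bar\beta^l,\phi^l\odot\dot h^l\rangle.$$
The first term is $\approx0$. By (5) and (6), the first sum is $\approx\langle x,S(\theta_U-\bar\theta_U)v\rangle$.

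In the last sum, replace $\dot h^l$ by $\mathsf D^lv$, using (6) and (1) with the vector $\bar\beta^l$. Then replace $\bar\beta^l$ by $\mathring\beta^l$, using (5) and (1) with the vector $\mathsf D^lv$. Both errors are $\approx0$. This leaves $\langle\psi,\phi^l\rangle$, where $\psi=\mathring\beta^l\odot\mathsf D^lv$ has $\|\psi\|_4\le C$. Coordinatewise,
$$|\phi^l-\sigma''(0)(h^l-\bar h^l)|\le Cq\,|h^l-\bar h^l|,\qquad q=\min\{1,|h^l|+|\bar h^l|\},$$
and $\|q\|_4\le C\delta^{1/2}$. By Hölder's inequality, (7) and Lemma 2(3),
$$\langle\psi,\phi^l\rangle\approx\sigma''(0)\langle\psi,\mathsf D^l(z-\bar z)\rangle\approx0.$$
Therefore
$$y-\bar y\approx\big(S(\theta_U-\bar\theta_U)\big)^\top x.\tag{9}$$

*Encoder gradient.* Write
$$G_W-\bar G_W=G_W(x,y-\bar y;\theta)+\big[G_W(x,\bar y;\theta)-G_W(\bar x,\bar y;\bar\theta)\big].$$
The bracket is $\approx0$ by Lemma 1 with moment bound $CM\delta^{1/2}$. By (a) and (9), the first term is $\approx J(x)^*(S(\theta_U-\bar\theta_U))^\top x$. Together with (8), this proves (b).

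(c) Apply (b) with $\bar\theta=\theta_0$, $\bar x=x$, $p=8$ and $e=\delta=\max\{\|\Delta\|,\delta_N\}$. Its moment hypotheses follow from Lemma 2(2) and (a).

It remains to evaluate $\Gamma(x;\theta_0)$. The derivations of (8) and (9) apply to any two decoder passes that satisfy the moment hypotheses and
$$|z|,|\bar z|,|r-x|,|\bar r-x|\le C\delta,\qquad|z-\bar z|+|r-\bar r|\le Ce.$$
Take $\bar z=0$, $\bar r=x$, both parameters equal to $\theta_0$, and $e=\delta=\delta_N$. Then $G_U=S^*(xz^\top)$ and $y=B_0^\top x$, up to $O(\delta_N^{5/4})$. Averaging over $x$ gives $\iota$. ∎

For each $m$, choose a measurable map $\pi_m:\mathcal X\to\mathcal X$ with finite range and $|\pi_mx-x|\le\Lambda^{-3m}$. Let $\Phi_m$ be the gradient step for the law of $\pi_mx$.

**Lemma 5 (Linear phase).** The following hold on $\Omega_N$ for large $N$.

**(a)** Fix $m$ and put $s_k=\Lambda^{k-m}$. Let $Z\in\mathcal Z$ with $|Z|\le R$. Let $\vartheta_k$ be an orbit of $\Phi$ or $\Phi_m$ with $\|\vartheta_0-\theta_0-s_0\mathcal VZ\|\le\varepsilon s_0$, where $\varepsilon\le1$. Then for $k\le m$,
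$$\|\vartheta_k-\theta_0-s_k\mathcal VZ\|\le2\varepsilon s_k+Cs_k^{5/4}.$$

**(b)** Suppose $\sqrt N(|B_0|+|X_0|)\le R$, and put $t_k=\Lambda^k/\sqrt N$. Then $\|\theta_k-\theta_0\|\le Ct_k$ for $k\le k_N$. If $k_N-k\geq 0$ is fixed, then also
$$\|\theta_k-\theta_0-t_k\mathcal VZ_N\|\le Ct_k^{5/4},$$
with $C$ independent of $k_N-k$.

*Proof.* By Lemma 2(4), $TT^*$ is left multiplication by $A$, and $SS^*=c_UI$, both up to $O(N^{-c})$. Hence
$$\|I+\eta H\|\le\Lambda+CN^{-c},\qquad\|H\mathcal V-\kappa\mathcal V\|\le CN^{-c}.\tag{10}$$
In particular $\|(I+\eta H)^j\|\le2\Lambda^j$ for $j\le k_N$.

(a) By Lemma 1, $J(x)$ is $\frac12$-Hölder in $x$. Quantizing $x$ therefore changes $H$ by $O(s_0^{3/2})$. Put $\Delta_k=\vartheta_k-\theta_0$. For large $N$, Lemma 4(c) and (10) give, while the earlier $\|\Delta_j\|$ are at most $1$,
$$\|\Delta_k-s_k\mathcal VZ\|\le2\varepsilon s_k+C\sum_{j<k}\Lambda^{k-j}\big(\|\Delta_j\|^{5/4}+s_0^{5/4}\big).$$
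We have $\sum_{j<k}\Lambda^{k-j}s_j^{5/4}\le Cs_k^{5/4}$. Induction proves the claim while $s_k$ is below a small constant. Only boundedly many steps remain, and by Lemma 1 each maps bounded displacements to bounded displacements. Enlarging $C$ covers them.

(b) Let $\ell_k=\eta\sum_{j<k}(I+\eta H)^j\iota$. We have $H\mathcal J=\mathcal J\mathsf M_N$, where $\mathsf M_N(Y,Y')=(SS^*Y',TT^*Y)$. This map is within $O(N^{-c})$ of $\mathsf M(Y,Y')=(c_UY',AY)$.

The eigenvalues of $I+\eta\mathsf M$ are $1\pm\eta\sqrt{c_U\lambda_i(A)}$. The eigenvalue $\Lambda$ is semisimple and strictly largest in modulus. Its spectral projection is
$$(Y,Y')\mapsto(\lambda^{-1/2}Z,\,c_U^{-1/2}Z),\qquad Z=\tfrac12\Pi(\lambda^{1/2}Y+c_U^{1/2}Y').$$
For $j\le k_N$, replacing $\mathsf M_N$ by $\mathsf M$ changes the $j$th power by $O(jN^{-c}\Lambda^j)=o(\Lambda^j)$. Since $\eta/(\Lambda-1)=1/\kappa$, we obtain $\|\ell_k\|\le Ct_k$. When $k_N-k$ is fixed, we also obtain $\ell_k=t_k\mathcal VZ_N+o(1)$.

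By Lemma 4(c),
$$\|\theta_k-\theta_0-\ell_k\|\le C\sum_{j<k}\Lambda^{k-j}\|\theta_j-\theta_0\|^{5/4}+Ct_k\sqrt N\delta_N^{5/4}.$$
Here $\sqrt N\delta_N^{5/4}=N^{-1/16}$. The induction used in (a) finishes the proof. ∎

## Appendix D: Proof of Theorem 1

Let $\mathcal B_m(Z)$ be the ball of radius $\Lambda^{-9m/8}$ around $\theta_0+\Lambda^{-m}\mathcal VZ$.

**Lemma 6 (Shadowing).** Fix $R$. There are numbers $\varepsilon_m\to0$ with the following property. For all large $m$ and each $Z\in\mathcal Z$ with $|Z|\le R$, there is a deterministic pair $F_m(Z)$, independent of $R$, such that
$$\lim_{N\to\infty}\mathbb P\Big(\sup_{\vartheta\in\mathcal B_m(Z)}\operatorname{dist}\big(F(\Phi^m\vartheta),F_m(Z)\big)\le\varepsilon_m\Big)=1.$$

*Proof.* *The reference run.* Put $s_k=\Lambda^{k-m}$ and $\bar x=\pi_mx$. With the standard basis $\mathbf e_j$ of $\mathbb R^b$, define
$$\bar\vartheta_0=\theta_0+\Big(s_0\lambda^{-1/2}\,\mathbb E\,G_W(\bar x,Z^\top\bar x;\theta_0),\ \ c_U^{-1/2}\sum_{j\le b}G_U(s_0\mathbf e_j,Z\mathbf e_j;\theta_0)\Big),$$
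and $\bar\vartheta_{k+1}=\Phi_m(\bar\vartheta_k)$. The arguments for (5) and (6) give $G_U(z,y;\theta_0)=S^*(yz^\top)+O(|z|^{3/2})$ for bounded $y$. Hence $\bar\vartheta_0=\theta_0+s_0\mathcal VZ+O(s_0^{3/2})$, which lies in $\mathcal B_m(Z)$ for large $m$.

The reference consists of finitely many passes, with the seeding passes at step $-1$. By the Master Theorem, $F(\bar\vartheta_m)$ converges at each test input. Uniform Lipschitz bounds make this convergence locally uniform. Call the limit $F_m(Z)$.

*Its moments.* Lemma 5(a) gives $\|\bar\vartheta_k-\theta_0\|\le Cs_k$. By Lemma 4(a), at step $k$ we have $|\bar z|\le Cs_k$, $|\bar r|\le C$ and $|\bar y|\le Cs_k^{1/2}$. These bounds pass to the limit, so Lemma 3 applies to both networks:

- For the decoder, take $\varrho_i=s_k$ and $w_i$ equal to $\eta$ times the probability of the sample.
- For the encoder, take $\varrho_i=1$, divide the error by $s_k^{1/2}$, and multiply the weight by $s_k^{1/2}$.

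In both networks the seeding passes have $\sum\epsilon_i\le Cs_0$. Empirical $m$th moments converge. Thus, with probability tending to one, all reference passes satisfy the moment hypotheses of Lemma 4(b) with
$$p=m,\qquad M=C\sqrt m,\qquad\delta=s_k.$$

*Comparison.* Let $\vartheta_0\in\mathcal B_m(Z)$ be arbitrary and $\vartheta_k=\Phi^k\vartheta_0$. Lemma 5(a) gives $\|\vartheta_k-\theta_0\|\le Cs_k$. Define
$$e_0=2\Lambda^{-9m/8},\qquad e_{k+1}=\Lambda e_k\big(1+C_2\sqrt m\,s_k^{1/2}\big).$$
Since $\sum_{k\le m}s_k^{1/2}\le C$,
$$e_k\le e_m\le2\Lambda^{-m/8}\exp(C\sqrt m)\xrightarrow[m\to\infty]{}0.$$
Also $e_k\ge\Lambda^{-9m/8}$, so $e_k^{1-2/m}\le\Lambda^{9/4}e_k$.

Suppose $\|\vartheta_k-\bar\vartheta_k\|\le e_k$. Since $|x-\bar x|\le\Lambda^{-3m}\le s_ke_k$, Lemma 4(b) and (10) give
$$\|\vartheta_{k+1}-\bar\vartheta_{k+1}\|\le(\Lambda+CN^{-c})e_k+C\sqrt m\,s_k^{1/2}e_k\le e_{k+1}$$
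for a suitable constant $C_2$ and large $N$. By induction $\|\vartheta_m-\bar\vartheta_m\|\le e_m$. Take $\varepsilon_m=Ce_m$. ∎

**Construction of $F^*$.** Let $m'\ge m$ be large, $|Z|,|Z'|\le R$ and $|Z'-Z|\le\Lambda^{-m/4}$. Lemma 5(a), applied with $m'$, shows that
$$\Phi^{m'-m}(\theta_0+\Lambda^{-m'}\mathcal VZ')=\theta_0+\Lambda^{-m}\mathcal VZ+O(\Lambda^{-5m/4})\in\mathcal B_m(Z).$$
Applying Lemma 6 twice to this orbit gives $\operatorname{dist}(F_{m'}(Z'),F_m(Z))\le\varepsilon_m+\varepsilon_{m'}$. Hence $F^*=\lim_mF_m$ exists, and
$$\operatorname{dist}(F^*(Z'),F_m(Z))\le\varepsilon_m\qquad\text{if }|Z'-Z|\le\Lambda^{-m/4}.\tag{11}$$
This implies that $F^*$ is continuous. It also shows that
$$F\big(\Phi^m(\theta_0+\Lambda^{-m}\mathcal VZ)\big)\to F^*(Z)\quad\text{in probability, as }N\to\infty\text{ and then }m\to\infty.\tag{12}$$
For $Z=0$, Lemma 5(b) and $F(\theta_0)\to0$ give $F^*(0)=0$.

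**Convergence of the true run.** By tightness we may restrict to $\Omega_N\cap\{\sqrt N(|B_0|+|X_0|)\le R\}$. Then $t_kZ_N$ stays in a fixed ball for $k\le k_N+n$. Fix $\varepsilon>0$.

Choose $j_0$ large. For $k\le k_N-j_0$, both $F(\theta_k)$ and $F^*(t_kZ_N)$ are within $\varepsilon$ of $0$ with probability tending to one, by Lemma 5(b) and continuity.

For the remaining $j_0+n$ values of $k$, choose $m>n$ large with $\varepsilon_m\le\varepsilon$. Take a finite $\Lambda^{-m/4}$-net of the ball. With probability tending to one, Lemma 6 holds at all net points simultaneously. Let $Z$ be a net point nearest to $t_kZ_N$. Lemma 5(b) gives
$$\theta_{k-m}=\theta_0+\Lambda^{-m}\mathcal VZ+O(\Lambda^{-5m/4})\in\mathcal B_m(Z).$$
Lemma 6 and (11) yield $\operatorname{dist}(F(\theta_k),F^*(t_kZ_N))\le2\varepsilon$. The limit law of $Z_N$ was established in Lemma 2. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 3

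**Theorem 2(a).** For $0<|Z|\le1$, write $Z=\Lambda^{-j}Z'$ with $\Lambda^{-1}<|Z'|\le1$. Lemma 5(a), applied with $m+j$ at step $m$, shows that the parameter in (12) is $\theta_0+\Delta$ with
$$\Delta=\mathcal VZ+O(|Z|^{5/4}).$$
By Lemma 4(a), its code is $\alpha(x;\theta_0)+J(x)\Delta_W+O(|Z|^{3/2})$. By Lemma 2(4), $J(x)T^*Z\to\mathbb E_{x'}[K(x,x')Z^\top x']$. Since $\mathcal X$ was arbitrary, the first expansion follows.

Integrating Lemma 4(c) along a segment gives
$$\mathcal R(\theta_0+\Delta)=\mathcal R_\#-\tfrac12\langle\Delta,H\Delta\rangle+O(|Z|^{9/4})+o(1).$$
The second expansion follows from (10) and $\|\mathcal VZ\|^2\to2|Z|^2$.

Choose $s_*$ so that $\mathcal R^*(Z)\le\mathcal R_\#-\kappa|Z|^2/2$ for $|Z|\le s_*$, and let $\varepsilon<\kappa s_*^2/(2\Lambda^2)$. Both $|Z_N|$ and $1/|Z_N|$ are tight. So $t_k|Z_N|$ enters $(s_*/\Lambda,s_*]$ at a step $k_N+O_{\mathbb P}(1)$, and by Theorem 1 the risk has then dropped by $\varepsilon$. For $k\le k_N-j$, $t_k|Z_N|$ is small with high probability when $j$ is large, so the drop has not yet occurred.

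**Theorem 2(b).** Multiply the input and output matrices of both networks by orthogonal matrices, so that $\alpha$ becomes $Q\alpha(Q'^\top\cdot)$ and $g$ becomes $Q'g(Q^\top\cdot)$. This is an isometry of parameter space. It preserves $\mathcal R$ and the law of $\theta_0$, and it sends $(B,X)$ to $(Q'BQ^\top,Q'XQ^\top)$.

The kernel $K$ is orthogonally invariant, so $Q'$ commutes with $A$. Moreover
$$\mathcal VZ=\nabla_\theta\big\langle Z,\lambda^{-1/2}X+c_U^{-1/2}B\big\rangle\big|_{\theta_0}.$$
The isometry therefore carries the run in (12) to the run with seed $Q'ZQ^\top$ from the transformed initialization. The limits are deterministic, which proves both identities. For the last assertion take $Q'=I$, and let $Q$ be $+1$ on the row space of $Z$ and $-1$ on its complement.

**Theorem 2(c).** Put $a^*(x;s)=\langle\mathbf e_1,\alpha^*(x;su\mathbf e_1^\top)\rangle$. The formula follows from (b). The direction $\omega_N$ is uniform because $Z_NQ^\top$ has the law of $Z_N$.

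For the seed $su\mathbf e_1^\top$, the decoder's seeding passes with $j>1$ have zero error and can be dropped. Suppose all codes and encoder errors so far are multiples of $\mathbf e_1$. Then the variables in (2) depend on the two $\mathbb R^b$-valued Gaussian vectors only through their first coordinates. By (3), the next code and encoder error are again multiples of $\mathbf e_1$. By induction the recursion coincides with the one for $b=1$, so $a^*$ does not depend on $b$.

**Theorem 2(d).** By (a),
$$X^*(Z):=\mathbb E[x\,\alpha^*(x;Z)^\top]=\lambda^{1/2}Z+O(|Z|^{5/4}).$$
The matrix $X^*X^{*\top}/|X^*|^2$ is unchanged by orthogonal maps and rescalings of the code. Along $sZ$ it tends to $ZZ^\top/|Z|^2$ as $s\to0$. When the eigenspace has dimension at least two, this limit has no atoms under a nondegenerate Gaussian law. Two independent copies therefore differ almost surely. ∎

**Corollary 3.** The reflections $u_j\mapsto-u_j$ preserve $P$, so $A$ is diagonal in the basis $(u_j)$. Put $q=|x|^2+|x'|^2=O(\tau^2)$. From $\tanh t=t-t^3/3+O(|t|^5)$ and $\tanh't=1-t^2+O(t^4)$, induction gives
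$$\Sigma^l=\langle x,x'\rangle(1-lq)+O(\tau^6),\qquad\dot\Sigma^l=1-q+O(\tau^4).$$
Hence $K=(L_W+1)\langle x,x'\rangle(1-L_Wq)+O(\tau^6)$, and
$$u_j^\top Au_j=(L_W+1)\tau^4\Big(1-2L_W\tau^2\big(\mathbb E\nu_j^4+d-1\big)\Big)+O(\tau^8).$$
For small $\tau$ the unique maximum is at $j=1$.

Apply Theorem 2(b) with $Q=I$ and $Q'=2u_1u_1^\top-I$. Since $Q'Z=Z$ on $\mathcal Z$, we get $g^*=Q'g^*$, so $g^*$ takes values in $\mathbb Ru_1$. Finally,
$$\mathbb E_{x'}[K(x,x')\langle u_1,x'\rangle]=(L_W+1)\tau^3\big(\nu_1+O(\tau^2)\big),$$
and Theorem 2(a) gives the last claim. ∎
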